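# Attitude-proof sequential mechanisms for max-closed type sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the VCG mechanism is played sequentially and in public, a player can often change the taxes of the others at no risk to himself. We ask whether this can be prevented if players may speak several times. We consider finite, integer-valued, max-closed type sets, which cover public projects and combinatorial auctions with arbitrary bounded monotone valuations. For them we construct an efficient Groves mechanism, with an arbitrarily small tie-breaking fee, and a public protocol in which all optimal strategies lead to the truthful decision and taxes. We then consider convex protocols, a class that contains all protocols built from value and demand queries. In this class the same cannot be achieved with taxes close to the Clarke taxes, either for a public project with at least three players or for an auction with at least two items and more bidders than items.

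## 1 Introduction

### 1.1 Motivation

Apt and Estévez-Fernández [1] studied the VCG mechanism without a central planner: the players announce their types one after another, in public. They observed that a player who already knows the decision can misreport for free, and can use this freedom to lower the taxes of the others.

Once such help is anticipated, it destroys efficiency, as the same authors later noted [2]. Take a project that costs 300, shared equally among players A, B and C, who value it at 60, 70 and 150. It should be cancelled. But suppose that C speaks first and announces 300. The project is now certain, and a benevolent A also announces 300, which removes all Clarke taxes. So C gains 50 by lying.

A spiteful player can use the same freedom to raise taxes. This is a recognized weakness of the combinatorial clock auction used in spectrum sales [10, 11, 12]. In contrast, a bidder in the English auction can raise the price only by staying in, and then he may win.

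Can every efficient decision be reached in public in this way, so that nobody can alter the outcome without putting his own utility at risk? And can this be done with the Clarke taxes?

### 1.2 Attitude-proof protocols

We consider finite deterministic protocols in which one player speaks at a time and everybody hears him. Type sets are finite and utilities are multiples of a unit of money. A strategy is *optimal* if it is a best response to truth-telling by the others, whatever their types. This extends the notion called dominance in [1]. A protocol is *attitude-proof* if no optimal strategy changes the outcome. Equivalently, truth-telling remains an equilibrium under all sufficiently weak other-regarding preferences, given beliefs with full support.

Our main result, Theorem 5.1, answers the first question positively for all *max-closed* type sets. These include the integer versions of the three examples of [1], with bounded types, and combinatorial auctions with arbitrary complementarities. The mechanism is an efficient Groves mechanism with an arbitrarily small tie-breaking fee, and it needs no subsidy. Every combination of optimal strategies yields the truthful outcome and is an equilibrium. So nobody can exploit the attitudes of the others as C did above. The main idea is a rule for choosing the next speaker that keeps every player within one unit of being decisive.

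For *convex* protocols the answer to the second question is negative. The taxes must differ from the Clarke taxes by an amount proportional to the range of the values. We prove this for public projects with at least three players (Theorem 7.2) and for auctions with $m\ge2$ items and more than $m$ bidders (Theorem 8.1). We also give a two-player problem, not max-closed, in which no efficient strategy-proof mechanism has a convex attitude-proof protocol (Theorem 9.1).

The positive result has a price. Our taxes can be much higher than the Clarke taxes, and losing bidders pay. We do not determine the lowest possible taxes, and we make no claim about equilibria in strategies that are not optimal.

### 1.3 Related work

In [1, 2] and in Apt and Markakis [3] each player speaks once. We take the term "optimal" from [2, 3]. It is shown in [3] that in the sequential Vickrey auction only the last player has a strategy that is best against all rational reactions of the later players.

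Attitude-proofness is a sequential form of the weak non-bossiness of Velez and Brown [15]. Paes Leme, Schneider and Zhang [14] and Aradhye, Lagziel and Solan [4] require robustness to secondary goals at each type profile separately, a stronger demand that already excludes the Vickrey auction. Fiat et al. [8] resist altruism and spite by randomizing, at some loss of efficiency. Häfner, Pycia and Zeng [9] study mechanisms in which selfish players may observe each other's moves.

Ascending Vickrey auctions are known under a submodularity condition [16] and for general valuations [6, 13]. In them truthful bidding is an equilibrium, but this does not exclude free manipulation of the payments of others. In the setting of Theorem 8.1, no auction based on public value and demand queries can exclude it. Our protocol shares with these auctions the use of standing bids and a provisional decision. Taxes of the form (2) below appear in Ausubel's auction for substitutes [5]. Max-closed sets are the integer version of tropically convex sets [7]. To our knowledge, the speaking rule, the existence theorem and the impossibility theorems are new.

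### 1.4 Plan of the paper

Section 2 recalls Groves mechanisms and Section 3 introduces protocols. Section 4 discusses max-closed type sets, and Section 5 proves the main theorem. Section 6 collects two tools for impossibility results. The last three sections apply them to examples.

## 2 Preliminaries

A **decision problem** consists of a finite set $D$ of decisions, players $1,\dots,n$, and for each player a finite set $\Theta_i$ of types and a utility function $v_i:D\times\Theta_i\to\mathbb Z$. Let $\Theta:=\Theta_1\times\dots\times\Theta_n$.

A **mechanism** $(f,t)$ assigns to each $\theta\in\Theta$ an **outcome**, consisting of a decision $f(\theta)$ and taxes $t(\theta)\in\mathbb R^n$. The final utility of player $i$ from an outcome $(d,t)$ is $u_i((d,t),\theta_i):=v_i(d,\theta_i)+t_i$. The mechanism is

- **efficient** if $f(\theta)$ always maximizes $\sum_j v_j(\cdot,\theta_j)$,
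- **strategy-proof** if always $u_i((f,t)(\theta),\theta_i)\ge u_i((f,t)(\theta_i',\theta_{-i}),\theta_i)$,
- **pay-only** if always $t_i(\theta)\le0$.

For an efficient $f$ the **Clarke tax** is
$$t_i^C(\theta):=\sum_{j\ne i}v_j(f(\theta),\theta_j)-\max_{d\in D}\sum_{j\ne i}v_j(d,\theta_j).$$

A **tie-breaking fee** is an injective function $\varepsilon:D\to[0,1)$. It can be arbitrarily small. A **Groves mechanism with fee** $\varepsilon$ is given by
$$f(\theta):=\arg\max_{d}\Big(\sum_jv_j(d,\theta_j)-\varepsilon(d)\Big),\qquad t_i(\theta):=\sum_{j\ne i}v_j(f(\theta),\theta_j)-\varepsilon(f(\theta))+h_i(\theta_{-i}),$$
where the functions $h_i$ are arbitrary. Since utilities are integers, the maximizer is unique and $f$ is efficient. Up to the term $h_i(\theta_{-i})$, the final utility of player $i$ is the quantity that $f$ maximizes. So the mechanism is strategy-proof.

## 3 Protocols

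A **protocol** for a strategy-proof mechanism $(f,t)$ is a finite rooted tree in which each node $x$ carries a non-empty set $R(x)=R_1(x)\times\dots\times R_n(x)$. We require the following.

- The root carries $\Theta$.
- Each internal node $x$ has a **speaker** $i$. Its children $y$ satisfy $R_j(y)=R_j(x)$ for $j\ne i$, and the union of their sets $R_i(y)$ is $R_i(x)$.
- For each leaf $z$ the function $(f,t)$ is constant on $R(z)$. Its value is the outcome at $z$.

By moving to $y$ the speaker announces that his type lies in $R_i(y)$. These sets may overlap, so he may have several true announcements.

A **strategy** of player $i$ selects a child at each node where he speaks. It is **truthful** for $\theta_i$ if, whenever $\theta_i\in R_i(x)$, it selects a child $y$ with $\theta_i\in R_i(y)$. It is **optimal** for $\theta_i$ if, for all $\theta_{-i}$, it is a best response to all strategies of the others that are truthful for $\theta_{-i}$. When each player announces his whole type once, the optimal strategies are the dominant strategies of [1].

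**Note 3.1.**

(i) If $\theta_j\in R_j(x)$, then some strategy truthful for $\theta_j$ makes all the moves of player $j$ on the path to $x$.

(ii) A strategy is optimal for $\theta_i$ iff, for all $\theta_{-i}$, it yields $u_i((f,t)(\theta),\theta_i)$ against all strategies truthful for $\theta_{-i}$. In particular, truthful strategies are optimal.

**Proof.** The sets $R_j$ shrink along each path, which gives (i). Against strategies truthful for $\theta_{-i}$, every reachable outcome has the form $(f,t)(\theta_i',\theta_{-i})$, and a truthful strategy reaches $(f,t)(\theta)$. So (ii) follows from strategy-proofness. □

We call the protocol **attitude-proof** if, for all $\theta$, the outcome is $(f,t)(\theta)$ whenever one player follows an optimal strategy and the others follow truthful ones.

To explain the name, give each type of each player a belief with full support on the types of the others. By *truth-telling* we mean choosing uniformly among one's truthful strategies. An *attitude* of player $i$ is a function $G_i$ of the outcome and of $\theta$, with values in $[-1,1]$. Altruism and spite are the cases where $G_i$ is a positive or a negative multiple of $\sum_{j\ne i}u_j$.

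**Note 3.2.** A protocol is attitude-proof iff for some $\alpha>0$ truth-telling is a Bayesian equilibrium for the payoffs $u_i+\alpha G_i$, for all attitudes $G_1,\dots,G_n$.

**Proof.** By finiteness and full support there is $\delta>0$ such that each non-optimal strategy loses at least $\delta$ in expected $u_i$. If the protocol is attitude-proof, the optimal strategies change nothing, so $\alpha=\delta/2$ works. Otherwise let $G_i$ be 1 when the outcome differs from $(f,t)(\theta)$, and 0 when it does not. Then some optimal strategy is a profitable deviation for every $\alpha>0$. □

## 4 Max-closed type sets

Adding a constant to a utility function does not change preferences. So we consider the set
$$V_i:=\{v_i(\cdot,\theta_i)+a\mid\theta_i\in\Theta_i,\ a\in\mathbb Z\}\subseteq\mathbb Z^D.$$
We call $\Theta_i$ **max-closed** if $V_i$ is closed under pointwise maximum. Inequalities between functions on $D$ are also meant pointwise.

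**Example 4.1.** The following type sets are max-closed.

(a) *Public project.* Here $D=\{0,1\}$, $\Theta_i$ is an interval of integers, and $v_i(d,\theta_i)=d(\theta_i-c/n)$, where $c/n$ is an integer.

(b) *Choosing a project.* Here $\Theta_i=\prod_{d\in D}\{0,\dots,r_{id}\}$ and $v_i(d,\theta_i)=\theta_{id}$.

(c) *Combinatorial auction.* A decision gives the players disjoint bundles of items. The types are all monotone functions from bundles to $\{0,\dots,H\}$ with $\theta_i(\emptyset)=0$. The utility of a player is the value of his bundle.

In (a), the difference $w(1)-w(0)$ for a maximum $w$ of two functions lies between the corresponding differences for these functions. In (b) and (c), $\max(\theta_i,\theta_i'-a)$ is a type for all types $\theta_i,\theta_i'$ and integers $a\ge0$. □

For the rest of this section and the next one, all type sets are max-closed and a fee $\varepsilon$ is fixed.

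Given **starting bids** $p_j\in V_j$, the **normalized valuation** of a type $\theta_j$ is
$$w_j:=v_j(\cdot,\theta_j)-\max_{d}\big(v_j(d,\theta_j)-p_j(d)\big).$$
So $w_j\in V_j$ and $w_j\le p_j$, with equality for some decision. Note that $p_j$ is itself a normalized valuation. Put $W_0:=\sum_jp_j-\varepsilon$.

**Lemma 4.2.** The starting bids can be chosen so that $p_j\le0$ for all $j$, and for each player $j$ and each of his normalized valuations $w_j$ some decision $d$ satisfies
$$w_j(d)=p_j(d)\quad\text{and}\quad W_0(d)>\max W_0-1.\tag{1}$$

**Proof.** The quantity $\Phi:=\sum_d(\max W_0-W_0(d))$ does not change when constants are added to the bids. So it takes finitely many values, and we can choose bids $p_j\le0$ that minimize it.

Suppose that (1) fails for $w_j$. Then $W_0\le\max W_0-1$ on the non-empty set $Z$ where $w_j=p_j$. Replace $p_j$ by $\max(p_j,w_j+1)\in V_j$. This adds 1 to $W_0$ on $Z$ and changes nothing elsewhere. So $\max W_0$ stays the same and $\Phi$ decreases, a contradiction. □

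Fix such starting bids. We use the Groves mechanism with the taxes
$$t_i(\theta):=\sum_{j\ne i}w_j(f(\theta))-\varepsilon(f(\theta)).\tag{2}$$
It is pay-only, since $w_j\le p_j\le0$.

If each player has a type that is indifferent between all decisions, then $p_j=0$ satisfies Lemma 4.2. In that case $-w_j(d)$ is the loss of player $j$ from $d$, compared with his favourite decision. Apart from the fee, each player then pays the total loss of the others.

## 5 An attitude-proof sequential Groves mechanism

**Theorem 5.1.** Consider a decision problem with finite, max-closed type sets and integer utilities, and any tie-breaking fee. The efficient, pay-only mechanism (2) has a protocol with the following properties for every $\theta\in\Theta$.

(i) If each player $j$ follows a strategy optimal for $\theta_j$, then the outcome is $(f,t)(\theta)$. In particular, the protocol is attitude-proof.

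(ii) If each player $j\ne i$ follows a strategy optimal for $\theta_j$, then no strategy gives player $i$ more than $u_i((f,t)(\theta),\theta_i)$.

### 5.1 The protocol

At each node let $U_j$ be the set of normalized valuations compatible with the announcements of player $j$, and let $R_j$ be the corresponding set of types. His **standing bid** $b_j$ is the pointwise maximum of $U_j$. Initially $b_j=p_j$.

Player $j$ **confirms** a decision $d$ by announcing that $w_j(d)=b_j(d)$. Let $P_j$ be the set of decisions that he has confirmed. The **score** of a decision is
$$W(d):=\sum_jb_j(d)-\varepsilon(d).$$
Distinct decisions have distinct scores. The **leader** is the decision with the highest score. Put
$$\lambda:=\max_{d\in D}W(d),\qquad\beta_j:=\max_{d\in P_j}W(d).$$

The protocol runs as follows. Only announcements that leave $U_j$ non-empty are permitted.

1. In the opening round each player in turn confirms one decision $d$ with $W(d)>\lambda-1$.
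2. If all players have confirmed the leader, the protocol stops.
3. Otherwise the speaker is the player $k$ with the least $\beta_k$ (the first one, if there are several). He is shown the set $O:=\{d\mid W(d)>\beta_k\}$. He either confirms one decision in $O$, or **refuses**, by announcing that $w_k<b_k$ on all of $O$. The protocol returns to step 2.

In the opening round $p_j$ stays in $U_j$, so $W=W_0$ throughout this round. By Lemma 4.2 every type has a true announcement in step 1. Clearly every remaining type has one in step 3.

**Lemma 5.2.** From the end of the opening round on, the following holds whatever the players announce.

(i) $b_j\in U_j$, and $U_j=\{w\in V_j\mid w\le b_j,\text{ and }w=b_j\text{ on }P_j\}$.

(ii) A confirmation changes no standing bid. A refusal by player $k$ lowers $b_k$ by 1 on $O$, by 0 on $P_k$, and by 0 or 1 elsewhere. The new leader is then the best decision in $P_k$, with score $\beta_k$.

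(iii) $\beta_j>\lambda-1$ for every player $j$.

**Proof.** (i) The set $U_j$ consists of the members of $V_j$ that take prescribed values on $P_j$ and obey certain upper bounds, namely $w\le p_j$ and those from the refusals. (The opening confirmation ensures that such a $w$ is normalized.) So $U_j$ is closed under maxima. Being finite and non-empty, it contains $b_j$. Hence every $w\le b_j$ obeys the upper bounds, which gives the formula.

(ii) After a confirmation $b_k$ is still in $U_k$. After a refusal take any $w$ in the new set $U_k$. Then $\max(w,b_k-1)$ also lies in the new set. So the bid drops by at most 1. It drops on $O$ and does not change on $P_k$.

We prove the last claim of (ii) together with (iii), by induction along the play. Property (iii) holds after the opening round, and confirmations preserve it. Consider a refusal by player $k$, and mark the new values by primes. The scores in $O$ become at most $\lambda-1<\beta_k$. The other scores were already at most $\beta_k$, and those in $P_k$ do not change. So $\lambda'=\beta_k$.

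For each $j$ we have $\beta_j\ge\beta_k$, by the choice of $k$. If $\beta_j>\beta_k$, then $\beta_j'\ge\beta_j-1>\lambda'-1$. If $\beta_j=\beta_k$, then both are the score of the same decision, so $\beta'_j=\lambda'$. □

Each confirmation enlarges some $P_k$ and each refusal shrinks some $U_k$, so the tree is finite. Consider a leaf with leader $d$, and a profile $\theta$ whose normalized valuations satisfy
$$w_j\le b_j\quad\text{and}\quad w_j(d)=b_j(d)\tag{3}$$
for all $j$. Then $\sum_jw_j-\varepsilon\le W$, with equality at the maximizer $d$ of $W$. Hence
$$f(\theta)=d\quad\text{and}\quad t_i(\theta)=\sum_{j\ne i}b_j(d)-\varepsilon(d).\tag{4}$$
All profiles carried by the leaf satisfy (3). So we have defined a protocol for $(f,t)$, and (4) is the outcome at the leaf.

### 5.2 Optimal strategies

The next lemma is the core of the proof. It uses the fact that a player can never rule out that the standing bids of the others are their true valuations.

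**Lemma 5.3.** Suppose that player $i$ follows a strategy optimal for $\theta_i$. Then, whatever the others do, (3) holds for $j=i$ at the leaf that is reached.

**Proof.** Fix a play, and let $w$ be the normalized valuation of $\theta_i$. At each node of the play, from the end of the opening round on, put
$$C:=\sum_{j\ne i}b_j-\varepsilon,\qquad\mu:=\max_d\big(w(d)+C(d)\big).$$
Let $e$ be the unique decision at which this maximum is attained. We first show that at each such node $x$
$$W(e)\ge\beta_i.\tag{5}$$

By Lemma 5.2(i) each player $j\ne i$ has a type in $R_j(x)$ with normalized valuation $b_j$. By Note 3.1(i) there are truthful strategies for these types that, together with the strategy of player $i$, lead to $x$. Continue this alternative play to a leaf. The bids of the other players never change again, so $C$ stays fixed. By (4), the final utility of player $i$ from a decision $d$ is $w(d)+C(d)$ plus a constant. His strategy is optimal, so by Note 3.1(ii) the final leader is $e$.

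The best decision that he had confirmed at $x$ keeps its score $\beta_i$ until the end. So the final score of $e$ is at least $\beta_i$. Scores never rise, and (5) follows.

We now prove by induction along the original play that
$$w\le b_i\quad\text{and}\quad\mu>\lambda-1.\tag{6}$$
Note that (6) implies
$$w(e)=b_i(e),\quad\text{that is,}\quad\mu=W(e).\tag{7}$$
Indeed, otherwise integrality gives $\mu\le W(e)-1\le\lambda-1$.

At the end of the opening round (6) holds by (1). A confirmation changes none of the quantities in (6). So consider a refusal, and mark the new values by primes.

*Case 1.* A player $k\ne i$ refuses.

Then $b_i'=b_i$. By (7), (5) and the choice of the speaker,
$$\mu=W(e)\ge\beta_i\ge\beta_k=\lambda'.$$
If $\mu>\beta_k$, then $\mu'\ge\mu-1>\lambda'-1$. If $\mu=\beta_k$, then $e$ is the best decision in $P_k$. So $C(e)$ does not change and $\mu'\ge\mu=\lambda'$.

*Case 2.* Player $i$ refuses.

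Then $C$, $e$, $\mu$ and $\beta_i$ do not change, and $\lambda'=\beta_i$. By (5) at the new node, $e$ is the new leader, that is, the best decision in $P_i$. So by (7) at the old node $\mu=\beta_i=\lambda'$. This gives the second part of (6).

For $d\in O$ we have
$$w(d)+C(d)\le\mu=\beta_i<W(d)=b_i(d)+C(d).$$
So $w<b_i$ on $O$. The function $\max(w,b_i')$ therefore lies in $V_i$, is at most $b_i$, equals $b_i$ on $P_i$, and is less than $b_i$ on $O$. By Lemma 5.2(i) it lies in $U_i'$. Hence $w\le b_i'$.

This proves (6). At the leaf $\beta_i=\lambda$, so $e$ is the leader by (5). Now (6) and (7) give (3). □

**Proof of Theorem 5.1.** (i) By Lemma 5.3, (3) holds for all players. By (4) the outcome is $(f,t)(\theta)$.

(ii) Let $d$ be the final decision. By Lemma 5.3, $b_j(d)=w_j(d)$ for all $j\ne i$. So player $i$ obtains
$$v_i(d,\theta_i)+\sum_{j\ne i}w_j(d)-\varepsilon(d).$$
This expression is largest for $d=f(\theta)$, where it equals $u_i((f,t)(\theta),\theta_i)$. □

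## 6 Convex protocols

We now turn to the limits of attitude-proofness. Call two types $\theta_i,\theta_i'\in R_i(x)$ **equivalent at** $x$ if, for all $\theta_{-i}\in R_{-i}(x)$, every type of player $i$ is indifferent between $f(\theta_i,\theta_{-i})$ and $f(\theta_i',\theta_{-i})$.

**Lemma 6.1.** If $\theta_i$ and $\theta_i'$ are equivalent at a node $x$ of an attitude-proof protocol, then $(f,t)(\theta_i,\theta_{-i})=(f,t)(\theta_i',\theta_{-i})$ for all $\theta_{-i}\in R_{-i}(x)$.

**Proof.** By strategy-proofness, applied in both directions, the two outcomes give player $i$ the same tax. Consider a strategy that makes his moves on the path to $x$, is truthful for $\theta_i'$ from $x$ on, and is truthful for $\theta_i$ elsewhere. Truthful opponents reach $x$ only if their types lie in $R_{-i}(x)$. So by Note 3.1(ii) this strategy is optimal for $\theta_i$.

For each $\theta_{-i}\in R_{-i}(x)$ some truthful strategies do lead to $x$. The outcome is then $(f,t)(\theta_i',\theta_{-i})$, and by attitude-proofness it equals $(f,t)(\theta)$. □

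In our examples types are integer vectors. We call a set of such vectors **convex** if, together with $\theta_i$ and $\theta_i'$, it contains $\lfloor(1-\tau)\theta_i+\tau\theta_i'\rfloor$ for all $\tau\in[0,1]$, where each coordinate is rounded down. In dimension one these are the intervals. A protocol is **convex** if all sets $R_i(x)$ are.

Rounding down preserves integer bounds on coordinates and on differences of two coordinates. So in Example 4.1 every protocol whose announcements consist of such bounds is convex. This covers reports of a whole type, reports of single values, and reports of demand at arbitrary personalized bundle prices. It also covers the protocol of Section 5, since after the opening confirmation of a decision $a$ we have $w_j(d)=v_j(d,\theta_j)-v_j(a,\theta_j)+p_j(a)$.

For one-dimensional types we call a product of intervals a **box**. Two profiles are **neighbours** if they differ by 1 in one coordinate and agree elsewhere.

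**Lemma 6.2.** Let each $\Theta_i$ be an interval of integers and let $f$ be non-constant. Suppose that $(f,t)$ has a convex attitude-proof protocol. Then each $\theta\in\Theta$ lies in a box $B$ such that $(f,t)$ is constant on $B$ and some profile in $B$ has a neighbour with a different decision.

**Proof.** Follow a truthful play for $\theta$. Let $x$ be the last node such that $f$ is not constant on $R(x)$. Let $i$ be its speaker and $y$ the next node. By Lemma 6.1, applied at $y$ to one player at a time, $(f,t)$ is constant on $R(y)$.

Let $E$ be a maximal interval such that $R_i(y)\subseteq E\subseteq R_i(x)$ and $f$ is constant on $B:=E\times R_{-i}(x)$. All types in $E$ are equivalent at $x$, so $(f,t)$ is constant on $B$. Since $E\ne R_i(x)$, the maximality of $E$ provides the required neighbour. □

## 7 Example: public project

Consider Example 4.1(a) with $\Theta_i=\{0,\dots,c\}$. We first illustrate Theorem 5.1 with numbers taken from [1].

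**Example 7.1.** Let $c=300$ and let the values of A, B and C be 60, 70 and 250. Take $p_j=0$ and $\varepsilon(1)=0<\varepsilon(0)$.

In the opening round A and B confirm the cancellation and C confirms the project. The two sides then refuse in turn, and each refusal changes the leader. Player A confirms the project after 40 refusals. Player B takes over and confirms it after 30 refusals. The protocol stops and the project takes place.

| player | value | refusals | payment under (2) | Clarke payment |
|---|---|---|---|---|
| A | 60 | 40 | 30 | 0 |
| B | 70 | 30 | 40 | 0 |
| C | 250 | 70 | 70 | 70 |

Player A could lower the taxes of the others by confirming after 39 refusals. But he would then lose if the values summed to 299, and he cannot exclude this when he speaks. □

Some departure from the Clarke taxes is unavoidable.

**Theorem 7.2.** Let $n\ge3$ and let $c\ge9n$ be a multiple of $3n$. Let $(f,t)$ be efficient and strategy-proof, with $|t_i(\theta)-t_i^C(\theta)|\le c/(12n^2)$ for all $i$ and $\theta$. Then $(f,t)$ has no convex attitude-proof protocol.

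**Proof.** Suppose it has one. Put $g:=c/(3n)\ge3$ and $K:=g/(4n)=c/(12n^2)$. Consider
$$\theta:=(5g,5g,0,3g,\dots,3g).$$
The values sum to $c+g$, so the project takes place, and $t^C_1(\theta)=t^C_2(\theta)=-g$. Let $B$ be the box given by Lemma 6.2.

Take a player $j$, a type $\theta_j'\in B_j$, and $i\in\{1,2\}\setminus\{j\}$. Since $t_i$ is constant on $B$, the number
$$t_i^C(\theta_j',\theta_{-j})=\min(0,\,-g+\theta_j'-\theta_j)$$
is within $2K$ of $-g$. As $2K<g$, we get $|\theta_j'-\theta_j|\le2K$.

So in each neighbour of a profile in $B$ the values sum to at least $c+g-2nK-1=c+g/2-1>c$. The project takes place at all these neighbours, which contradicts the choice of $B$. □

## 8 Example: combinatorial auctions

Consider Example 4.1(c) with items $1,\dots,m$. Theorem 5.1 gives an efficient, convex, attitude-proof auction. The Clarke taxes, which here are the Vickrey payments, do not allow one.

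**Theorem 8.1.** Let $m\ge2$, $n\ge m+1$ and $H\ge4m$. Let $(f,t)$ be efficient and strategy-proof, with $|t_i(\theta)-t_i^C(\theta)|\le H/(128m^2)$ for all $i$ and $\theta$. Then $(f,t)$ has no convex attitude-proof protocol.

**Proof.** Suppose it has one. Put $g:=\lfloor H/(4m)\rfloor\ge H/(8m)$. If two profiles have the same outcome, then their Clarke taxes differ by at most $H/(64m^2)\le g^2/H$.

Consider the following profile $\theta$. Each player $i\le m$ values the bundles containing item $i$ at $H-g$. Player $m+1$ values the bundles with at least two items at $H$. All other values are 0. Each player $i\le m$ then gets item $i$, and his Clarke payment is $g$.

Call a type of a player $i\le m$ *good* if it values $\{i\}$ at $H-2g$ or more. Call a type of a player $i>m$ *good* if it values each single item at $2g$ or less. The types in $\theta$ are good.

Suppose that all players have good types. Then the maximal total value is at least $m(H-2g)>(m-1)H+2g$. So an efficient decision gives one item each to $m$ players, and each of them values his item at more than $2g$. Therefore:

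(∗) If all types are good, then each player $i>m$ gets nothing, and each player $i\le m$ who values all other single items at $2g$ or less gets $\{i\}$.

Next, from each type $\theta_i'$ that is not good we construct a good *test type*
$$\eta:=\lfloor(1-\tau)\theta_i+\tau\theta_i'\rfloor$$
such that the outcomes at $(\eta,\theta_{-i})$ and $\theta$ differ.

*Case 1.* $i\le m$.

Take $\tau:=g/H$. Then $H-2g\le\eta(\{i\})<H-g-g^2/H$, and $\eta$ values every other single item at $g$ or less. By (∗) the allocation at $(\eta,\theta_{-i})$ is the same as at $\theta$. Take another player $l\le m$. Without him, items $i$ and $l$ could go to player $m+1$. So his Clarke payment is at least $H-\eta(\{i\})>g+g^2/H$.

*Case 2.* $i>m$.

Let $l$ be the single item that $\theta_i'$ values most, and take $\tau:=2g/\theta_i'(\{l\})$. Then $\eta$ is good and $\eta(\{l\})=2g$. Again the allocation is unchanged. The Clarke payment of player $l$ is now at least $2g>g+g^2/H$.

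In both cases the outcomes differ. Moreover, by (∗), the types $\theta_i$ and $\eta$ get the same bundle against all good types of the others.

Now follow a truthful play for $\theta$. We show, backwards from the leaf, that all types carried by its nodes are good. If some $R_i$ at the leaf contained a type that is not good, then by convexity it would contain a test type. This is impossible, because the outcome is constant there.

Let $x$ be a node with speaker $i$, and suppose the claim holds at the next node. Then all types in $R_j(x)$ are good for $j\ne i$. If $R_i(x)$ contained a type that is not good, it would contain a test type. This test type would be equivalent to $\theta_i$ at $x$, contrary to Lemma 6.1.

So all types at the root are good. But the zero valuation of player 1 is not. □

It follows that taxes on bidders who want nothing, which (2) imposes, cannot simply be dropped.

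**Corollary 8.2.** Let $m\ge2$, $n\ge m+1$ and $H\ge128m^2$. If an efficient strategy-proof mechanism has a convex attitude-proof protocol, then at some profile a bidder with the zero valuation pays or receives money.

**Proof.** Suppose that such bidders always have tax 0. By Theorem 8.1 it suffices to show that $|t_i(\theta)-t_i^C(\theta)|\le1$ for all $i$ and $\theta$.

Let $\pi(S)\ge0$ be the loss in the maximal total value of the other players when bundle $S$ is withdrawn. An efficient decision gives player $i$ a bundle $S$ that maximizes his value minus $\pi(S)$, and his Clarke tax is $-\pi(S)$. So his Clarke utility is the integer $s:=\max_S(\theta_i(S)-\pi(S))\ge0$.

For $q=0,1,\dots$ consider the type $\theta^q:=\max(\theta_i-q,0)$. Let $S_q$ be its bundle and $F_q$ its final utility under $(f,t)$, against $\theta_{-i}$. Then $F_q=0$ for $q\ge H$. Further, $\theta^q(S_q)>0$ for $q<s$ and $\theta^q(S_q)=0$ for $q>s$. Strategy-proofness gives, for $q\ge1$,
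$$(\theta^{q-1}-\theta^q)(S_q)\le F_{q-1}-F_q\le(\theta^{q-1}-\theta^q)(S_{q-1}).$$
So $F_{q-1}-F_q$ lies in $[0,1]$, equals 1 for $q<s$, and equals 0 for $q>s+1$. Summing over $q$ we get $|F_0-s|\le1$. Finally, $F_0-s=t_i(\theta)-t_i^C(\theta)$. □

## 9 Example: choosing the size of a project

Without max-closedness it can happen that no taxes work. Let $n=2$, $D=\{0,1,2\}$ and $\Theta_i=\{0,\dots,H\}$, where $H\ge36$ is even. Let
$$v_i(d,\theta_i):=d\theta_i-\kappa_d,\qquad(\kappa_0,\kappa_1,\kappa_2):=(0,\ H/2-6,\ H).$$
The efficient size changes from 0 to 1 when $\theta_1+\theta_2$ passes $T_0:=H-12$, and from 1 to 2 when it passes $T_1:=H+12$.

**Theorem 9.1.** No efficient strategy-proof mechanism for this problem has a convex attitude-proof protocol.

**Proof.** Suppose that $(f,t)$ has one. We first prove the following claim: if $(f,t)$ is constant on each of two boxes $B$ and $B'$, with decisions $d<d'$, then $B_i\cap B_i'$ has at most three elements, for $i=1,2$.

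Let $a\in B_i\cap B_i'$. When player $i$ has type $a$, the tax of the other player depends only on the decision $e$, by strategy-proofness. Call it $\tau_a(e)$. For $d\le e<d'$ the other player has consecutive types $z$ and $z+1$ that lead to $e$ and $e+1$. By efficiency $T_e-a$ lies in $[z,z+1]$, and by strategy-proofness so does $\tau_a(e)-\tau_a(e+1)$. Summing over $e$ gives
$$\Big|\tau_a(d)-\tau_a(d')-\sum_{e=d}^{d'-1}(T_e-a)\Big|\le d'-d.$$
The numbers $\tau_a(d)$ and $\tau_a(d')$ are the same for all $a\in B_i\cap B_i'$. So any two such types differ by at most 2, which proves the claim.

Apply Lemma 6.2 to $(0,0)$ and to $(H,H)$. This gives boxes $[0,l_1]\times[0,l_2]$ and $[r_1,H]\times[r_2,H]$, with decisions 0 and 2, such that
$$l_1+l_2\ge H-13\quad\text{and}\quad r_1+r_2\le H+13.$$
By the claim $r_i\ge l_i-2$. So the interval $J_i:=[l_i-2,r_i+2]$ has $r_i-l_i+5$ elements, and $|J_1|+|J_2|\le36$.

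Now apply Lemma 6.2 to a profile $\theta$ with $\theta_1+\theta_2=H$. Its box $B$ has decision 1 and contains a profile whose sum differs from $H$ by at least 11. So some side $B_i$ has at least seven elements. By the claim at most three of them lie in $[0,l_i]$ and at most three in $[r_i,H]$. Hence the interval $B_i$ has an element strictly between $l_i$ and $r_i$ and is contained in $J_i$. In particular $\theta_i\in J_i$.

There are $H+1$ such profiles, and each is determined by either of its coordinates. So $H+1\le|J_1|+|J_2|\le36$, a contradiction. □
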